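# One Private Synthetic Dataset at the Cost of $k$ Private Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic data can train good models without resembling the real data. We ask whether this freedom reduces the number of real records that a differentially private generator needs, and show that the saving can be exponential. For any $k$ model classes with at most $M$ members each, $O(\sqrt k\log(kM))$ records suffice, at fixed accuracy and privacy, to release one dataset on which empirical risk minimization is nearly optimal in every class. The same dataset ranks the classes correctly. The bound does not depend on the feature space, and it is optimal when $M\ge k$. In the worst case, approximating the distribution over the same classes takes $\Omega(\sqrt{kM})$ records. The proof is a general reduction that turns $k$ trained models into a synthetic dataset using $O(k)$ private validation steps. We also show that the cost of this validation is unavoidable, even when good models are public.

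## 1 Introduction

A data holder who cannot share sensitive records may publish a synthetic dataset and let analysts train and compare models on it. Xu, Sun and Cheng (2023) developed a utility theory for this practice. They ordered three requirements from strongest to weakest: distribution approximation, consistent generalization, and consistent model comparison. Their examples show that the weaker requirements can hold when the strongest fails.

Privacy motivates their theory but is not a constraint in it. Imposing that constraint raises two questions.

- **Question 1:** Does a weaker requirement in this hierarchy need fewer real records?
- **Question 2:** Does one dataset that serves $k$ model classes cost more than $k$ separately trained private models?

The general guarantees that we know of pass through the strongest requirement. They approximate the risk of every candidate model, and deduce that the minimizers are accurate. Ignoring logarithmic factors and the accuracy and privacy parameters, this takes $\min\{\sqrt{\log|\mathcal X|},\sqrt{kM}\}$ records on a feature space $\mathcal X$.

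For **Question 1**, we determine the worst-case sample sizes. At accuracy $\alpha$, under $\rho$-zero-concentrated differential privacy, and for $M\ge k$, the terms due to privacy are

$$
\underbrace{\Omega\Big(\frac{\sqrt{kM}}{\alpha\sqrt\rho}\Big)}_{\text{distribution approximation}},\qquad
\underbrace{\Theta\Big(\frac{\sqrt k\log M}{\alpha\sqrt\rho}\Big)}_{\text{consistent generalization}},\qquad
\underbrace{\Theta\Big(\frac{\sqrt k\log M}{\alpha\sqrt\rho}\Big)}_{\text{consistent model comparison}}.
$$

The first step down the hierarchy gives an exponential saving in $M$, and the second gives none. For example, $k$ classes of bounded-depth decision trees on $p$ binary features can be served from $O(\sqrt k\log(kp))$ records. Approximating the risks of decision stumps alone needs $\Omega(\sqrt p)$. The upper bounds are our main contribution. They assume nothing about the real distribution, and every class may be misspecified.

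For **Question 2**, we give a reduction from datasets to models. Any $k$ models can be converted, without real data, into a random dataset that nearly preserves their *total* excess risk in expectation (Theorem 1). A guarantee for *every* class then takes $O(k)$ rounds of private validation (Theorem 2). For finite classes, these rounds cost no more than training the models by the exponential mechanism. Their cost is necessary up to a logarithmic factor (Theorem 5).

The results have a specific scope. The classes must be declared in advance. Analysts must minimize the empirical risk exactly, or use a training rule known to the generator. The running time is polynomial in $|\mathcal X|$ and $kM$, rather than in their logarithms. The released dataset has $\widetilde O(k^2/\alpha^2)$ rows, which we do not claim is optimal.

### 1.1 Related Works

Private synthetic data with uniform guarantees goes back to Blum, Ligett and Roth (2008). Private multiplicative weights (Hardt and Rothblum, 2010) needs $\widetilde O(\sqrt{\log|\mathcal X|}\log(kM)/(\alpha^2\sqrt\rho))$ records in our setting, which is essentially optimal for query release (Bun, Ullman and Vadhan, 2014). Our bound is smaller whenever $k\ll\log|\mathcal X|/\alpha^2$.

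The closest work is Ullman (2015), who answers many convex minimization queries. His error of a database is the utility metric used here, and his algorithm also compares a synthetic minimizer with a privately trained model. It measures progress by relative entropy to the real data, so it retains the factor $\sqrt{\log|\mathcal X|}$. For Littlestone classes, Bousquet, Livni and Moran (2020) and Ghazi et al. (2021) derive synthetic data from private proper learning. Their bounds involve a dual dimension, which can be exponentially larger than the Littlestone dimension. Corollary 2 removes this dependence when only learning utility is required.

Among task-aware generators, Vietri et al. (2022) and Asiaee et al. (2026) preserve selected statistics. Jia et al. (2026) label synthetic features with one private model and evaluate the result empirically. Bun, Nissim and Stemmer (2016) learn many concepts privately, but output hypotheses rather than data.

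We borrow several techniques. Zero-sum games for synthetic data appear in Hsu, Roth and Ullman (2013). Lemma 1 is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987), and its device of appending a randomly labeled point of disagreement appears in Bun, Livni and Moran (2020). Theorem 4 adapts the fingerprinting argument of Steinke and Ullman (2017). Theorem 5 applies the group privacy method of Bun and Steinke (2016) to a new construction.

### 1.2 Paper Organization

Section 2 gives the definitions. Section 3 converts models into data, and Section 4 adds private validation. Section 5 treats model comparison, and Section 6 gives lower bounds. All proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal X$ be a finite set of any size, and let $\mathcal Z=\mathcal X\times\{-1,1\}$. Let $\mathcal F_1,\dots,\mathcal F_k$ be nonempty sets of functions $\mathcal X\to\{-1,1\}$, each of size at most $M$, where $M\ge2$. Finite classes on an infinite space reduce to this case by identifying points on which all classifiers take the same values.

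The real dataset $\mathcal D$ consists of $n$ independent rows from a distribution $P$ on $\mathcal Z$. For a distribution or dataset $Q$, let $R_Q(f)$ be the probability under $Q$ that $f(x)\ne y$. Write

$$R=R_P,\qquad R_i^\star=\min_{f\in\mathcal F_i}R(f),\qquad \mathcal E_i(f)=R(f)-R_i^\star .$$

We use the population utility metric of Xu, Sun and Cheng (2023), with ties resolved unfavorably:

$$U_i(Q)=\max\{\mathcal E_i(g): g\text{ minimizes }R_Q\text{ over }\mathcal F_i\}.$$

**Definition 1.** At level $\alpha\in(0,1]$, a synthetic distribution $Q$ achieves

1. *distribution approximation* if $|R_Q(f)-R(f)|\le\alpha$ for all $f\in\bigcup_i\mathcal F_i$;
2. *consistent generalization* if $\max_iU_i(Q)\le\alpha$;
3. *consistent model comparison* if $R_i^\star+\alpha<R_j^\star$ implies $R(g_i)<R(g_j)$, for all minimizers $g_i$ and $g_j$ of $R_Q$ over $\mathcal F_i$ and $\mathcal F_j$.

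The first property at level $\alpha/2$ implies the second at level $\alpha$, which implies the third at level $\alpha$.

We measure complexity by a number $d\ge1$ such that

$$\mathbb E\max_{f\in\mathcal F_i}\sum_{t=1}^T\sigma_tf(x_t)\le\sqrt{dT}\tag{1}$$

for all $i$ and $T$. Here the $\sigma_t$ are independent fair signs, and $x_t$ may be any function of $\sigma_1,\dots,\sigma_{t-1}$. The sub-Gaussian maximal inequality allows $d=2\log M$. If every class has Littlestone dimension at most $\ell$, with $\ell\ge1$, then $d=O(\ell)$ is also valid (Alon et al., 2021).

An algorithm is *$\rho$-zCDP* if, on datasets differing in one row, its output laws have Rényi divergence of order $\lambda$ at most $\lambda\rho$ for all $\lambda>1$. We use the following facts from Bun and Steinke (2016).

- The parameter $\rho$ adds under adaptive composition.
- An $\varepsilon$-differentially private ($\varepsilon$-DP) algorithm is $\varepsilon^2/2$-zCDP.
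- On datasets differing in $N$ rows, the output laws have KL divergence at most $\rho N^2$.
- For $\varepsilon\le1$ and $\delta\le1/e$, taking $\rho=\varepsilon^2/(8\log(1/\delta))$ gives $(\varepsilon,\delta)$-DP.

Given $K$ scores $q_j$ of sensitivity $\Delta$, the exponential mechanism (McSherry and Talwar, 2007) selects $j$ with probability proportional to $\exp(\varepsilon q_j/(2\Delta))$. It is $\varepsilon$-DP, and it misses the best score by more than $u$ with probability at most $Ke^{-\varepsilon u/(2\Delta)}$. The symbols $C$ and $\gtrsim$ involve only universal constants.

## 3 Data Synthesis from Trained Models

Call a dataset $S$ *decisive* if $R_S$ has a unique minimizer $g_i^S$ in each class. A natural plan is to train $k$ private models and then find a decisive dataset that reproduces them. Such a dataset need not exist.

**Example 1.** Let $u,v,w$ be distinct classifiers with nearly equal risks, and take the classes $\{u,v\}$, $\{v,w\}$ and $\{w,u\}$. The models $u,v,w$ are nearly optimal in their respective classes. Reproducing them would require $R_S(u)<R_S(v)<R_S(w)<R_S(u)$.

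The models must therefore be allowed to change. We first show that ties can be broken in all classes at once with few rows.

**Lemma 1.** *Start from any dataset. While it is not decisive, find a point at which two minimizers in one class disagree, and append that point with a fair random label. The probability that the dataset is still not decisive after $T$ steps is at most $k\sqrt{d/T}$.*

**Lemma 2.** *Let $a\in(0,1]$ and $m=\lceil16k^2d/a^2\rceil$. For every distribution $P$, there is a decisive dataset $S$ with at most $2m$ rows such that $\sum_iU_i(S)\le a$.*

The dataset in Lemma 2 depends on $P$. The minimax theorem removes this dependence.

**Theorem 1 (Models to Data).** *For every $\mathbf h=(h_1,\dots,h_k)\in\prod_i\mathcal F_i$, there is a distribution $\Pi_{\mathbf h}$ over decisive datasets with at most $2m$ rows such that, for all $P$ simultaneously,*

$$\mathbb E_{S\sim\Pi_{\mathbf h}}\sum_{i=1}^k\mathcal E_i(g_i^S)\le\sum_{i=1}^k\mathcal E_i(h_i)+a.\tag{2}$$

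Sampling from $\Pi_{\mathbf h}$ uses no real data, so it has no privacy cost. Geometrically, $\sum_ih_i$ lies in the Minkowski sum of the convex hulls of the classes, and is therefore an average of its vertices. Each vertex is a sum of models that optimize one common linear objective, that is, one weighted dataset.

## 4 Analysis of Private Utility

Theorem 1 controls the total excess risk, but may concentrate it in a few classes. The algorithm below exploits this. A class with a large excess can be detected privately, and replacing its model by a good one lowers the total by order $\alpha$. Converting the models into a dataset again may harm other classes, but it barely changes the expected total. The total starts at $O(k\alpha)$ and is nonnegative, so only $O(k)$ replacements occur in expectation.

### 4.1 A Validation Algorithm

**Algorithm 1.** The inputs are $\mathcal D$, reference models $f_i\in\mathcal F_i$, and parameters $\alpha$, $\rho$ and $\beta\le1/2$. Set

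$$a=\alpha/8,\qquad L=\lceil\log_2(2/\beta)\rceil,\qquad \varepsilon_0=\sqrt{2\rho/(L(k+1))}.$$

Run up to $L$ phases. Each phase sets $\mathbf h=(f_1,\dots,f_k)$ and performs up to $k+1$ rounds of the following steps.

1. Draw $S\sim\Pi_{\mathbf h}$.
2. Set $q_0=5a$, and $q_i=R_{\mathcal D}(g_i^S)-R_{\mathcal D}(f_i)$ for $1\le i\le k$.
3. Select $J\in\{0,\dots,k\}$ with probability proportional to $\exp(\varepsilon_0nq_J/4)$.
4. If $J=0$, output $S$ and stop. Otherwise set $h_J=f_J$, and $h_i=g_i^S$ for all $i\ne J$.

If no round stops, output the last $S$.

**Theorem 2 (Reduction to Private Learning).** *For any fixed reference models, Algorithm 1 is $\rho$-zCDP and outputs a decisive dataset $\widetilde{\mathcal D}$ with $O(k^2d/\alpha^2)$ rows. Suppose that*

$$\max_i\mathcal E_i(f_i)\le\frac\alpha8,\qquad \max_{f\in\bigcup_i\mathcal F_i}|R_{\mathcal D}(f)-R(f)|\le\frac\alpha{16},\qquad n\ge\frac{32}{\alpha\varepsilon_0}\log\frac{2L(k+1)^2}{\beta}.\tag{3}$$

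*Then $\max_iU_i(\widetilde{\mathcal D})\le\alpha$ with probability at least $1-\beta$ over the randomness of the algorithm.*

For constant $\beta$, the last condition asks for $O(\sqrt k\log(2k)/(\alpha\sqrt\rho))$ records. This validation cost depends on neither the feature space nor the complexity of the classes.

### 4.2 Sample Size Bounds

Any private proper learner can supply the reference models. The exponential mechanism gives our main bound.

**Corollary 1.** *If*

$$n\ge C\left(\frac{\log(kM)}{\alpha^2}+\frac{\sqrt k\,\log(kM)}{\alpha\sqrt\rho}\right),\tag{4}$$

*then there is a $\rho$-zCDP generator that, for every $P$, achieves consistent generalization at level $\alpha$ with probability at least $0.99$. Its output has $O(k^2\log M/\alpha^2)$ rows.*

The next bound does not involve $M$ either. Here $\widetilde O$ hides polylogarithmic factors in $k,\ell,1/\alpha,1/\varepsilon$ and $1/\delta$.

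**Corollary 2.** *Suppose every class has Littlestone dimension at most $\ell$, with $\ell\ge1$, and let $\varepsilon\le1$ and $\delta\le1/2$. Then $\widetilde O(\sqrt k\,\ell^6/(\varepsilon\alpha^2))$ records suffice for the same utility guarantee under $(\varepsilon,\delta)$-DP. The output has $O(k^2\ell/\alpha^2)$ rows.*

Binary classification is needed only to handle ties. When the training rules are known, the losses can be arbitrary and can differ between classes.

**Corollary 3.** *Let $\mathcal Z$ be any finite set. Let each $\mathcal F_i$ be a set of at most $M$ models with its own loss $\mathcal F_i\times\mathcal Z\to[0,1]$. Suppose that deterministic rules $\mathcal A_i:\mathcal Z^m\to\mathcal F_i$ have expected excess risk at most $\alpha/(8k)$ on $m$ independent rows from every distribution. Under (4), a $\rho$-zCDP generator outputs $\widetilde{\mathcal D}\in\mathcal Z^m$ with $\max_i\mathcal E_i(\mathcal A_i(\widetilde{\mathcal D}))\le\alpha$ with probability at least $0.99$.*

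## 5 Model Comparison Based on Private Synthetic Data

Corollary 1 already gives consistent model comparison, which refers to real test errors. An analyst, however, sees only synthetic errors, and our generator does not try to estimate the real ones. Their order can still be preserved at the same cost.

**Theorem 3.** *Under (4), there is a $\rho$-zCDP generator whose output $\widetilde{\mathcal D}$ has $O(k^2\log(kM)/\alpha^2)$ rows and, with probability at least $0.99$, has the following properties. It is decisive, its minimizers satisfy $\mathcal E_i(g_i)\le\alpha$ for all $i$, and*

$$R_i^\star+\alpha<R_j^\star\quad\Longrightarrow\quad R(g_i)<R(g_j)\ \text{ and }\ R_{\widetilde{\mathcal D}}(g_i)<R_{\widetilde{\mathcal D}}(g_j).$$

The proof merges each class with the classes that are clearly worse. An accurate unique minimizer of the merged class must beat all of them on the synthetic data.

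## 6 Lower Bounds

In this section the generator may output any distribution on $\mathcal Z$, and $\rho\le1$.

### 6.1 The Cost of Each Requirement

**Theorem 4.** *Let $k\ge2$, $M\ge32$ and $\alpha\le1/16$. There are $k$ classes of size at most $M$ for which the following holds. Suppose a $\rho$-zCDP generator meets one of the requirements of Definition 1 at level $\alpha$, with probability at least $0.9$ for every $P$.*

*(a) If the requirement is consistent generalization or consistent model comparison, then*

$$n\gtrsim\frac{\log M}{\alpha^2}+\frac{\sqrt k\log M}{\alpha\sqrt\rho}.$$

*(b) If the requirement is distribution approximation, then $n\gtrsim\sqrt{kM}/(\alpha\sqrt\rho)$.*

*Both bounds hold for $(\varepsilon,\delta)$-DP, with $\varepsilon$ in place of $\sqrt\rho$, when $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt{kM}$.*

For $M\ge k$, part (a) matches (4) up to a constant. Its proof uses only the $k$ trained models, so it also applies to algorithms that release those models directly. In the worst case, one dataset and $k$ models therefore have the same cost.

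### 6.2 Good Models Are Not Enough

One might hope for a version of Theorem 1 that protects every class, making validation unnecessary. The next result rules this out.

**Theorem 5.** *Let $s$ be an integer with $3\sqrt k\le s\le k/5$ and $k-s$ even, and let $\alpha\le1/5$. There are classes $\mathcal F_0,\dots,\mathcal F_k$, fixed models $f_i\in\mathcal F_i$, and a family $\mathcal P$ of distributions with the following properties.*

*(a) Under every $P\in\mathcal P$, we have $\max_i\mathcal E_i(f_i)\le12.5\,\alpha s/k$.*

*(b) Any $\rho$-zCDP generator that achieves consistent generalization at level $\alpha$, with probability at least $0.9$ for every $P\in\mathcal P$, needs $n\ge s/(10\alpha\sqrt{k\rho})$.*

Take $k$ large and $s$ just below $k/100$. Models with excess risk at most $\alpha/8$ are then available without any data, yet a synthetic dataset needs $\Omega(\sqrt k/(\alpha\sqrt\rho))$ records. This matches the validation cost in Theorem 2 up to a factor of order $\log k$.

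Query release has no such gap. There, accurate answers can always be projected onto a synthetic distribution without further data, at most doubling the error.

## Appendix A. Proof of Lemmas

We prove Lemmas 1 and 2, and then establish Lemma 3, which is used for Theorem 4.

**Proof of Lemma 1.** Choose the points by a fixed rule. Let $(x_t,\sigma_t)$, $t\le N$, be the appended rows, where the stopping time $N$ is capped at $T$. For $N<t\le T$, let $x_t$ be a fixed point.

Given the first $N$ steps, the remaining terms of $\sum_{t\le T}\sigma_tf(x_t)$ have mean zero for every $f$, including the maximizer of the stopped sum. Hence (1) gives

$$\mathbb E\max_{f\in\mathcal F_i}\sum_{t\le N}\sigma_tf(x_t)\le\sqrt{dT}.\tag{5}$$

Define $V_i(S)=\max_{f\in\mathcal F_i}\sum_{(x,y)\in S}yf(x)$. Its maximizers are exactly the minimizers of $R_S$.

At each step, $V_i$ rises by one for the chosen class, because one of its two minimizers agrees with the new label. For any other class, evaluating a current maximizer shows that the conditional expected change is nonnegative. Thus $\sum_iV_i$ rises by at least $\mathbb EN$ in expectation.

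On the other hand, the total rise of $V_i$ is at most the maximum in (5). Therefore $\mathbb EN\le k\sqrt{dT}$. Failure implies $N=T$, and Markov's inequality finishes the proof. ∎

**Proof of Lemma 2.** Draw $S_0\sim P^m$, and apply Lemma 1 with $T=m$ to obtain $S$. The probability that $S$ is not decisive is at most $k\sqrt{d/m}\le1/4$.

Let $g_i$ minimize $R_S$ over $\mathcal F_i$, and let $f_i^\star$ minimize $R$. Then

$$\mathcal E_i(g_i)=[R(g_i)-R_{S_0}(g_i)]+[R_{S_0}(g_i)-R_{S_0}(f_i^\star)]+[R_{S_0}(f_i^\star)-R(f_i^\star)].$$

Since the loss is $(1-yf(x))/2$, symmetrization and (1) bound the mean of the first bracket by $\sqrt{d/m}$. The third bracket has mean zero. By the optimality of $g_i$ on $S$, the second is at most

$$\frac1{2m}\sum_{t\le N}\sigma_t\big(g_i(x_t)-f_i^\star(x_t)\big).$$

This has mean at most $\frac12\sqrt{d/m}$, by (5) and optional stopping. Hence

$$\mathbb E\sum_i\mathcal E_i(g_i)\le\tfrac32k\sqrt{d/m}\le\tfrac38a.$$

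By Markov's inequality, $S$ has both required properties with probability at least $1-\frac14-\frac38=\frac38$. ∎

For Lemma 3, let $\mathbf p$ be a vector of independent $\mathrm{Beta}(b,b)$ variables. Given $\mathbf p$, each of the $n$ rows is independently *active* with probability $\theta$. An active row $t$ encodes a vector $\mathbf B_t$ of independent Bernoulli variables with mean $\mathbf p$, possibly together with independent noise. An inactive row equals a fixed point.

**Lemma 3.** *Let $\mathbf A(\mathcal D)$ be a vector indexed like $\mathbf p$, with entries in $[-1,1]$ of which at most $s$ are nonzero. Suppose that $\mathbf A$ is $\kappa^2$-zCDP or $(\kappa,\kappa/\sqrt s)$-DP, where $\kappa\le1$. Then*

$$2b\,\mathbb E\langle\mathbf A,\mathbf p-\tfrac12\mathbf 1\rangle\le3n\theta\kappa\sqrt s.$$

**Proof of Lemma 3.** Let $I$ be the set of active rows. Given $I$ and $\mathcal D$, the vector $\mathbf p$ is independent of $\mathbf A$ and has mean $(b\mathbf 1+\sum_{t\in I}\mathbf B_t)/(2b+|I|)$. Rearranging gives

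$$2b\,\mathbb E\langle\mathbf A,\mathbf p-\tfrac12\mathbf 1\rangle=\mathbb E\sum_{t\in I}\langle\mathbf A,\mathbf B_t-\mathbf p\rangle.\tag{6}$$

Condition on $\mathbf p$ and $I$, and fix $t\in I$. Let $Z=\langle\mathbf A,\mathbf B_t-\mathbf p\rangle$. Define $Z'$ in the same way, but with $\mathbf A$ computed after row $t$ is replaced by the inactive point. Then $|Z|,|Z'|\le s$, and independence gives $\mathbb EZ'=0$ and $\mathbb EZ'^2\le s/4$.

Under zCDP, the $\chi^2$-divergence between the two output laws is at most $e^{2\kappa^2}-1\le7\kappa^2$. By Cauchy–Schwarz, $\mathbb EZ\le\sqrt{7\kappa^2s/4}$.

Under approximate DP with $\delta=\kappa/\sqrt s$, integrating tail probabilities gives

$$\mathbb EZ_+\le e^\kappa\mathbb EZ'_++\delta s,\qquad \mathbb EZ_-\ge e^{-\kappa}\mathbb EZ'_--\delta s.$$

Since $\mathbb EZ'_+=\mathbb EZ'_-\le\sqrt s/4$, we get $\mathbb EZ\le(e^\kappa-e^{-\kappa})\sqrt s/4+2\delta s$.

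In both cases $\mathbb EZ\le3\kappa\sqrt s$. Substitute this in (6) and use $\mathbb E|I|=n\theta$. ∎

## Appendix B. Proof of Theorems

**Proof of Theorem 1.** Consider the finite zero-sum game in which the minimizer chooses a decisive dataset $S$ with at most $2m$ rows, and the maximizer chooses $(x,y)\in\mathcal Z$. The payoff is

$$G(S,(x,y))=\sum_{i=1}^k\big[\mathbb 1\{g_i^S(x)\ne y\}-\mathbb 1\{h_i(x)\ne y\}\big].$$

A mixed strategy of the maximizer is a distribution $P$. Against it, the expected payoff of $S$ is $\sum_i\mathcal E_i(g_i^S)-\sum_i\mathcal E_i(h_i)$. The second sum is nonnegative, so Lemma 2 supplies a response with payoff at most $a$.

By the minimax theorem, some mixed strategy $\Pi_{\mathbf h}$ has expected payoff at most $a$ against every $P$. This is (2). ∎

*Computation.* Let the maximizer run multiplicative weights for $O(k^2\log|\mathcal Z|/a^2)$ steps, so that its average regret is at most $a/2$ (Freund and Schapire, 1999). Respond at each step with Lemma 2 at accuracy $a/2$. Its construction succeeds with probability at least $3/8$, and success can be checked by enumeration. The uniform mixture of the responses satisfies (2), with datasets larger by a constant factor. The expected time is polynomial in $|\mathcal X|$, $kM$ and $1/a$.

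**Proof of Theorem 2.** The real data affect the algorithm only through step 3. That step is an exponential mechanism with sensitivity $2/n$, so it is $\varepsilon_0$-DP. There are at most $L(k+1)$ rounds, and $L(k+1)\varepsilon_0^2/2=\rho$. The size bound follows from Theorem 1.

Now fix $\mathcal D$ and reference models satisfying (3). For $i\ge1$, the score $q_i$ is always within $a$ of $R(g_i^S)-R(f_i)$.

**Step 1: Accurate rounds.** Call a round *accurate* if $q_J\ge\max_jq_j-a$. By (3), the probability that some round is inaccurate is at most

$$L(k+1)^2e^{-\varepsilon_0na/4}\le\beta/2.$$

If an accurate round selects $J=0$, then every $q_i$ is at most $6a$. Hence $\mathcal E_i(g_i^S)\le\mathcal E_i(f_i)+7a\le\alpha$ for all $i$.

Call an accurate round with $J\ge1$ a *repair*. In a repair $q_J\ge4a$, and therefore

$$R(g_J^S)-R(f_J)\ge3a.\tag{7}$$

**Step 2: The number of repairs.** Condition on the history before a phase. Let $N\le k+1$ be the number of consecutive repairs at its start, and let $\tau=\min\{N+1,k+1\}$.

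Write $W(\mathbf h)=\sum_i\mathcal E_i(h_i)\ge0$. Let $\mathbf h_t$ be the tuple at the start of round $t$, and let $\mathbf g_t$ be the tuple of minimizers in that round. We have $W(\mathbf h_1)\le ka$. By (7), $W(\mathbf h_{t+1})\le W(\mathbf g_t)-3a$ for $t\le N$. Telescoping up to $\mathbf g_{N+1}$ if $N\le k$, and up to $\mathbf h_{k+2}$ otherwise, gives

$$0\le ka+\sum_{t\le\tau}\big[W(\mathbf g_t)-W(\mathbf h_t)\big]-3aN.$$

The event $\{t\le\tau\}$ is determined before round $t$. By Theorem 1, the sum therefore has expectation at most $a\,\mathbb E\tau\le a(\mathbb EN+1)$. It follows that $\mathbb EN\le(k+1)/2$, so $\mathbb P(N=k+1)\le1/2$.

**Step 3: Conclusion.** The probability that all $L$ phases consist entirely of repairs is at most $2^{-L}\le\beta/2$. If this does not happen and all rounds are accurate, the algorithm stops at an accurate round with $J=0$. Step 1 then gives the claim. ∎

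**Proof of Theorem 3.** Divide the privacy budget into three equal parts.

Use the first part to obtain models with $\mathcal E_i(f_i)\le\alpha/16$, as in the proof of Corollary 1 below with $\alpha/2$ in place of $\alpha$. That argument also gives $|R_{\mathcal D}-R|\le\alpha/64$ on $\bigcup_i\mathcal F_i$.

Use the second part to release

$$r_i=\min_{f\in\mathcal F_i}R_{\mathcal D}(f)+\xi_i,$$

where the $\xi_i$ are independent $N(0,3k/(2\rho n^2))$ variables. The vector of minima has $\ell_2$-sensitivity at most $\sqrt k/n$, so this Gaussian mechanism is $\rho/3$-zCDP (Bun and Steinke, 2016). For $C$ large in (4), the preceding bounds and $\max_i|r_i-R_i^\star|\le\alpha/8$ hold together with probability at least $0.995$. Assume that they do.

Define

$$\mathcal J_i=\{j:r_j>r_i+3\alpha/4\},\qquad \mathcal G_i=\mathcal F_i\cup\bigcup_{j\in\mathcal J_i}\mathcal F_j.$$

Every $j$ with $R_j^\star>R_i^\star+\alpha$ lies in $\mathcal J_i$, and every $j\in\mathcal J_i$ has $R_j^\star>R_i^\star+\alpha/2$. In particular, $\min_{\mathcal G_i}R=R_i^\star$.

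Use the third part to run Algorithm 1 on $\mathcal G_1,\dots,\mathcal G_k$, with references $f_i$, accuracy $\alpha/2$, $\beta=0.005$ and $d=2\log(kM)$. Since $\bigcup_i\mathcal G_i=\bigcup_i\mathcal F_i$, condition (3) holds. With probability at least $0.995$, the unique minimizer $g_i$ over each $\mathcal G_i$ satisfies $R(g_i)\le R_i^\star+\alpha/2$.

Thus $g_i$ belongs to no $\mathcal F_j$ with $j\in\mathcal J_i$. It therefore lies in $\mathcal F_i$ and is the unique minimizer there. For $j\in\mathcal J_i$, the model $g_j$ is a different member of $\mathcal G_i$, so $R_{\widetilde{\mathcal D}}(g_i)<R_{\widetilde{\mathcal D}}(g_j)$. Finally, $R(g_i)<R_j^\star\le R(g_j)$. ∎

**Proof of Theorem 4.** Let a feature vector consist of signs $x_{ij}$, for $1\le i<k$ and $1\le j\le M$, and one more sign $x_0$. Take $\mathcal F_i=\{x_{i1},\dots,x_{iM}\}$ for $i<k$, and $\mathcal F_k=\{x_0\}$.

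All real labels are $1$. A row is active with probability $\theta$. Its features are then independent, with $\mathbb P(x_{ij}=1)=p_{ij}$ and $\mathbb P(x_0=1)=p_0$. In an inactive row, all features are $1$. Thus $R(x_{ij})=\theta(1-p_{ij})$ and $R(x_0)=\theta(1-p_0)$.

Let $Q$ be the output of the generator, and let $x_{ij_i}$ be the first minimizer of $R_Q$ in $\mathcal F_i$. Put $\kappa=\sqrt\rho$ or $\kappa=\varepsilon$, according to the privacy notion.

**Step 1: The sampling term in (a).** Take $\theta=1$ and $p_0=\frac12+2\alpha$. For a uniformly random index $j^\star$, let $p_{1j^\star}=\frac12+4\alpha$, and let all other $p_{ij}$ equal $\frac12$. Either requirement forces $j_1=j^\star$.

Each row has KL divergence at most $64\alpha^2$ from the law in which $p_{1j^\star}$ is also $\frac12$. Fano's inequality gives $64n\alpha^2\ge0.9\log M-\log2$.

**Step 2: The privacy term in (a).** Take $\theta=16\alpha$ and $p_0=3/4$. Draw the $p_{ij}$ independently from $\mathrm{Beta}(b,b)$, where $b=1+\frac12\log(M/32)$.

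The density is at least $(4p(1-p))^{b-1}$, and $4p(1-p)\ge e^{-2}$ on $[7/8,15/16]$. Hence $\mathbb P(p_{ij}\ge7/8)\ge2/M$. For each $i<k$, the event $\max_jp_{ij}\ge7/8$ therefore has probability at least $1-e^{-2}$.

On this event $R_i^\star\le2\alpha$, while $R_k^\star=4\alpha$. Either requirement then gives $R(x_{ij_i})<4\alpha$, that is, $p_{ij_i}>3/4$. It follows that

$$\mathbb Ep_{ij_i}\ge\tfrac34(0.9-e^{-2})>0.57.$$

Apply Lemma 3 to the indicator vector of the selected coordinates, with $s=k-1$. This gives $0.14\,b(k-1)\le48n\alpha\kappa\sqrt{k-1}$. Since $b\gtrsim\log M$, part (a) follows.

**Step 3: Part (b).** Keep $\theta=16\alpha$ and take $b=1$. Let $A_{ij}=1$ if $1-R_Q(x_{ij})/\theta\ge\frac12$, and $A_{ij}=-1$ otherwise.

On success, $1-R_Q(x_{ij})/\theta$ is within $1/16$ of $p_{ij}$, so

$$A_{ij}(p_{ij}-\tfrac12)\ge|p_{ij}-\tfrac12|-\tfrac18.$$

On failure, the left side is at least $|p_{ij}-\frac12|-1$. Its mean is thus at least $\frac14-\frac18-\frac1{10}=\frac1{40}$. Lemma 3 with $s=(k-1)M$ gives $s/20\le48n\alpha\kappa\sqrt s$. ∎

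**Proof of Theorem 5.** Let $\mathcal X=\{x\in\{-1,1\}^k:\sum_ix_i=-s\}$, and define

$$\mathcal F_0=\{1,-x_1,\dots,-x_k\},\quad f_0=1,\qquad \mathcal F_i=\{x_i,-x_i\},\quad f_i=x_i\quad(1\le i\le k).$$

Put $\theta=5\alpha$. For each $H\subset\{1,\dots,k\}$ of size $s$, define $P_H$ as follows. With probability $\theta$ the row is active: $Y=1$, and $X$ is uniform on the points of $\mathcal X$ that equal $1$ on $H$. Otherwise $X$ is a fixed point not depending on $H$, and $Y$ is a fair sign. Let $\mathcal P$ be the family of all $P_H$.

**Step 1: The real risks.** We have $\mathbb EY=\theta$, and $\mathbb E[YX_i]=\theta$ for $i\in H$. For $i\notin H$,

$$\mathbb E[YX_i]=-\frac{2\theta s}{k-s}\ge-\frac{2.5\,\theta s}{k}\ge-\frac\theta2 .$$

Recall that $R(f)=(1-\mathbb E[Yf(X)])/2$. So $f_0$ is optimal in $\mathcal F_0$, and $\mathcal E_i(f_i)\le2.5\,\theta s/k$ for $i\ge1$. This proves (a). Moreover,

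$$\mathcal E_0(-x_i)\ge\theta/4>\alpha\ \text{ for all }i,\qquad \mathcal E_i(-x_i)=\theta>\alpha\ \text{ for }i\in H.\tag{8}$$

**Step 2: What a successful output reveals.** For the output $Q$, write $c_0=\mathbb E_QY$ and $c_i=\mathbb E_Q[YX_i]$. The definition of $\mathcal X$ gives $\sum_{i\ge1}c_i=-sc_0$. Let $T$ be the set of $s$ indices $i\ge1$ with the smallest $c_i$, with ties broken by a fixed rule.

Suppose that $Q$ achieves consistent generalization. By (8), the constant classifier is the unique minimizer in $\mathcal F_0$, so $c_i>-c_0$ for all $i\ge1$. Summing over $i$ gives $(k-s)c_0>0$, so $c_0>0$.

The numbers $c_i$ each exceed $-c_0$ and sum to $-sc_0$. Hence more than $s$ of them are negative. For every $i\in T$, the minimizer in $\mathcal F_i$ is therefore $-x_i$, and (8) gives $T\cap H=\varnothing$.

**Step 3: The privacy constraint.** Draw $H$ uniformly. By Step 2, $\mathbb P(T\cap H=\varnothing)\ge0.9$.

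Let $T'$ be computed in the same way from a dataset of inactive rows only. It is independent of $H$, so

$$\mathbb P(T'\cap H=\varnothing)\le(1-s/k)^s\le e^{-s^2/k}.$$

The two datasets can be coupled to differ in at most $N\sim\mathrm{Binomial}(n,\theta)$ rows. Data processing, joint convexity of KL divergence, and group privacy give

$$0.9\,\frac{s^2}k-\log2\le\mathrm{KL}\big((H,T)\,\|\,(H,T')\big)\le\rho\,\mathbb EN^2\le\rho(\theta n+1)^2.$$

Since $s^2/k\ge9$, the left side is at least $0.8s^2/k$. Put $u=s/\sqrt{k\rho}\ge3$. Then $\theta n\ge\sqrt{0.8}\,u-1\ge u/2$, which proves (b). ∎

## Appendix C. Proof of Corollaries

**Proof of Corollary 1.** Select each $f_i$ by the exponential mechanism with score $-R_{\mathcal D}$ and parameter $\varepsilon_1=\sqrt{\rho/k}$. Together these selections are $\rho/2$-zCDP. Their empirical excess risks are all at most $\alpha/16$, except with probability $kMe^{-\varepsilon_1n\alpha/32}$.

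By Hoeffding's inequality, $|R_{\mathcal D}-R|\le\alpha/32$ on $\bigcup_i\mathcal F_i$, except with probability $2kMe^{-n\alpha^2/512}$. When both events hold, $\mathcal E_i(f_i)\le\alpha/8$ for all $i$.

Under (4), the two failure probabilities sum to at most $0.005$. Apply Theorem 2 with budget $\rho/2$, $\beta=0.005$ and $d=2\log M$. ∎

**Proof of Corollary 2.** We use Theorem 1.1 of Ghazi et al. (2021), in the agnostic form given in that paper. A class of Littlestone dimension at most $\ell$ has an $(\varepsilon',\delta')$-DP proper learner with excess risk at most $\alpha'$ and failure probability $\beta'$. Its sample size is $\ell^6/(\varepsilon'\alpha'^2)$, up to polylogarithmic factors in $\ell,1/\varepsilon',1/\delta',1/\alpha'$ and $1/\beta'$.

Run this learner for each class, with

$$\varepsilon'=\frac{\varepsilon}{C\sqrt{k\log(4/\delta)}},\qquad\delta'=\frac\delta{4k},\qquad\alpha'=\frac\alpha8,\qquad\beta'=\frac1{300k}.$$

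By advanced composition (Dwork, Rothblum and Vadhan, 2010), the $k$ runs are together $(\varepsilon/2,\delta/2)$-DP.

Each class has VC dimension at most $\ell$. The second condition in (3) therefore holds with probability at least $1-1/300$ once $n\ge C(\ell+\log k)/\alpha^2$. Apply Theorem 2 with $d=O(\ell)$, $\beta=1/300$ and $\rho=\varepsilon^2/(32\log(2/\delta))$. This last step is also $(\varepsilon/2,\delta/2)$-DP. ∎

**Proof of Corollary 3.** Define $g_i^S=\mathcal A_i(S)$ for $S\in\mathcal Z^m$, and measure risks in class $i$ with its own loss. For every $P$, a sample $S\sim P^m$ has $\mathbb E\sum_i\mathcal E_i(g_i^S)\le\alpha/8$, so some $S$ attains this bound.

This replaces Lemma 2 in the proof of Theorem 1. The minimizer now chooses from $\mathcal Z^m$, and the payoff is the sum of the loss differences. Hence (2) holds with $a=\alpha/8$. The privacy and accuracy arguments for Theorem 2 and Corollary 1 use only (2), the sizes of the classes, and the fact that losses lie in $[0,1]$. They therefore apply unchanged. ∎
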